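# POLICY ITERATION FOR DISCOUNTED UNBOUNDED COSTS: SHARP GROWTH RATES FOR THE TRUNCATION LEVEL

Claude

*Autonomous unpublished manuscript*

When the costs of a discounted Markov control process are unbounded, policy iteration may stop at a non-optimal solution of the optimality equation. We study the variant whose $n$th step uses the cost truncated at a level $M_n\uparrow\infty$. The models have Borel state and control spaces, nonnegative inf-compact costs, a finite optimal cost, and a setwise or weakly continuous transition law; in the weak case the improvement steps are assumed to be measurable. We prove that the computed costs converge to the optimal cost, in every such model and from every initial policy, if and only if $M_{n+\lceil\log M_n\rceil}/M_n$ is bounded. This allows $\log M_n$ to grow like $\sqrt n$, and no faster. When $M_{n+1}/M_n$ is nonincreasing, a series test decides whether the lower limit of the computed costs is always correct or these costs can tend to infinity. The counterexamples have denumerably many states and two actions.

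## 1. INTRODUCTION

This paper concerns the computation of the optimal cost $V^*$ of a Markov control process with discount factor $\alpha\in(0,1)$ and a nonnegative, *unbounded* cost per stage $c$. Hernández-Lerma and Muñoz de Ozak [8, § 5] compare several approximations to $V^*$. One is value iteration with bounded costs that increase to $c$ from step to step; it converges to $V^*$ however fast these costs increase. Another is policy iteration (PI), which decreases to a solution of the optimality equation that may be larger than $V^*$.

One combination is missing from their list, namely PI with increasing bounded costs. Here one evaluates the current policy for the cost $\min\{c,M_n\}$, improves it once, and raises the level to $M_{n+1}$. Let $w_n$ be the result of the $n$th evaluation. We ask:

1. Does $w_n$ converge to $V^*$ without any growth condition on $c$? If so, for exactly which sequences $\{M_n\}$?
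2. If $M_n$ grows too fast, can $V^*$ still be recovered as $\liminf w_n$?
3. Do the policies become optimal?

We work under the continuity, compactness and finiteness hypotheses in Assumption 2.1, and the answers refer to the whole class of such models. The answer to question 1 is that convergence always holds if and only if

$$\sup_n\ M_{n+\lceil\log M_n\rceil}/M_n<\infty. \tag{G}$$

Thus $M_n=n+2$ and $M_n=\exp\sqrt{n+1}$ always work, whereas $M_n=2^{n+1}$ and even $M_n=\exp\big((n+1)^{0.51}\big)$ can fail. For sequences with nonincreasing ratios $M_{n+1}/M_n$, question 2 is decided by a series test. On the scale $(\log M_n)^2=\rho\,n\log n$, the test places a second threshold exactly at $\rho=\log(1/\alpha)$.

The model is described in § 2. In § 3 we define the algorithm and prove an inequality (Theorem 3.3) on which all the positive results rest. Questions 1, 2 and 3 are treated in §§ 4, 5 and 6, respectively.

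**Related literature.** The failure of PI for nonnegative costs is well known [1, 2, 8]. Convergence has been obtained under growth or Lyapunov conditions [8, 13], and for deterministic problems under conditions on reaching a terminal set [1]. The mixed method of Yu and Bertsekas [15] replaces policy evaluation by an optimal stopping problem; for nonnegative costs its convergence theorem requires, among other things, an initial function bounded by a multiple of $V^*$. Changing the cost between PI steps is the idea of the perturbed PI in [4]. There the costs *decrease*, so the iterates remain monotone, and the limit is the optimal cost over a restricted class of policies. Value iteration with converging data is studied in [5]. We know of no earlier result on the admissible speed of truncation in PI. Further credits are given in the Comments that close each section.

**Notation.** "Measurable" means Borel measurable, and l.s.c. stands for lower semicontinuous. Logarithms are natural. The discount factor $\alpha$ is fixed throughout, and $\ell:=\log(1/\alpha)$.

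## 2. THE CONTROL MODEL AND ITS TRUNCATIONS

Let $(X,A,Q,c)$ be a Markov control model. The state space $X$ and the control space $A$ are Borel spaces, the constraint sets $A(x)$ are nonempty, and $\mathbb K:=\{(x,a)\mid a\in A(x)\}$ is a Borel set. The transition law $Q$ is a stochastic kernel on $X$ given $\mathbb K$, and we write
$$Qu(x,a):=\int u(y)\,Q(dy\mid x,a).$$
Stationary policies are identified with the elements of $\mathbb F$, the set of measurable maps $f:X\to A$ with $f(x)\in A(x)$. We abbreviate $c(x,f(x))$ to $c(x,f)$, and similarly for $Qu$. Put
$$V(\pi,x):=\mathsf E_x^\pi\sum_{t=0}^\infty\alpha^tc(x_t,a_t),\qquad V^*(x):=\inf_\pi V(\pi,x),$$
$$Tu(x):=\inf_{a\in A(x)}\,[c(x,a)+\alpha Qu(x,a)].$$

**Assumption 2.1.** (a) The cost $c:\mathbb K\to[0,\infty)$ is measurable and *inf-compact*, that is, $\{a\in A(x)\mid c(x,a)\le r\}$ is compact for all $x$ and $r$.

(b) At least one of the following conditions holds.

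- (S) For each $x$ and each bounded measurable $u$, the function $Qu(x,\cdot)$ is continuous on $A(x)$.
- (W) The cost $c$ is l.s.c. on $\mathbb K$, and $Qu$ is continuous on $\mathbb K$ for each bounded continuous $u$. Moreover, if $x_n\to x$, $a_n\in A(x_n)$ and $c(x_n,a_n)$ is bounded, then $\{a_n\}$ has a limit point in $A(x)$.

(c) $V^*(x)<\infty$ for every $x$.

*From now on, "model" means a model satisfying Assumption 2.1.*

**Remark 2.2.** Let $\mathcal L$ be the class of functions $X\to[0,\infty]$ that are measurable, in case (S), or l.s.c., in case (W). We use three standard facts.

(a) If $G:\mathbb K\to[0,\infty)$ is measurable and inf-compact, then $\min_aG(\cdot,a)$ is measurable and is attained by some $f\in\mathbb F$; see [6, 11].

(b) If $u\in\mathcal L$, then $c+\alpha Qu$ is inf-compact and $Tu\in\mathcal L$. Furthermore, $T^k0\uparrow V^*$. See [7, §§ 3–4] for (W) and [6] for (S).

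(c) If $u_i\uparrow u$ in $\mathcal L$, then $Tu_i\uparrow Tu$. Indeed, if $Tu_i(x)\le r<\infty$ for all $i$, then the sets $\{a\mid c(x,a)+\alpha Qu_i(x,a)\le r\}$ are nonempty, compact and decreasing. At a common point, monotone convergence gives $Tu(x)\le r$. In particular, $V^*=TV^*$.

For $M>0$ let $c_M:=\min\{c,M\}$. Define $V_M(f,x)$ and $T_M$ as above, with $c_M$ in place of $c$. The operator $T_M$ maps the bounded lower semianalytic functions into themselves [3, Propositions 7.47 and 7.48]. This class contains the bounded measurable functions and is closed under convex combinations and uniform limits. On it, $T_M$ is monotone and satisfies $T_M(u+\delta)=T_Mu+\alpha\delta$ for constants $\delta$. Hence
$$U_M:=\lim_{k\to\infty}T_M^k0$$
exists and $U_M=T_MU_M$. This is the optimal cost of the truncated problem. We also need the slope
$$s(M,x):=\frac{U_M(x)-U_{M/2}(x)}{M/2}.$$

**Lemma 2.3.** (a) $0\le U_M\le V_M(f,\cdot)\le M/(1-\alpha)$ for every $f\in\mathbb F$.

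(b) For bounded lower semianalytic $u,u'$ and $0\le\lambda\le1$,
$$(1-\lambda)T_Mu+\lambda T_{M'}u'\le T_{(1-\lambda)M+\lambda M'}\big((1-\lambda)u+\lambda u'\big). \tag{2.1}$$
Both $V_M(f,x)$ and $U_M(x)$ are nondecreasing and concave in $M$.

(c) $U_M\uparrow V^*$ as $M\to\infty$.

(d) The function $s(\cdot,x)$ is nonnegative and nonincreasing, and
$$Ms(M,x)\le2\,[V^*(x)-U_{M/2}(x)],\qquad\int_1^\infty s(M,x)\,dM<\infty.$$

*Proof.* (a) The function $T_M^k0$ is at most the $k$-stage truncated cost of $f$.

(b) For fixed $(x,a)$, the quantity $c_M(x,a)+\alpha Qu(x,a)$ is jointly concave in $(M,u)$, and an infimum of concave functions is concave. This gives (2.1). By induction, $T_M^k0$ is nondecreasing and concave in $M$, and so is its limit $U_M$. The assertion for $V_M(f,x)$ follows from the same properties of $c_M$.

(c) Since $T_M^k0\le T^k0$, we have $U_M\le V^*$. For the reverse inequality, define functions in $\mathcal L$ by
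$$g_{0,M}:=0,\qquad g_{k+1,M}:=\min\{M,Tg_{k,M}\}.$$
For $g\ge0$ we have $c_M+\alpha Qg\ge\min\{M,c+\alpha Qg\}$, so that $g_{k+1,M}\le T_Mg_{k,M}$. Induction on $k$, together with Remark 2.2 (c), gives
$$g_{k,M}\le U_M,\qquad g_{k,M}\uparrow T^k0\quad\text{as }M\to\infty. \tag{2.2}$$
Thus $\sup_MU_M\ge T^k0$ for all $k$, and Remark 2.2 (b) applies.

(d) Only the integrability does not follow at once from (b) and (c). For $R\ge2$, a change of variable gives
$$\int_1^Rs(M,x)\,dM\le2\int_{R/2}^RU_M(x)\,\frac{dM}M\le(2\log2)\,V^*(x).\qquad\square$$

**Comments.** Condition (W) is taken from [7]. It replaces the lower semicontinuity of $x\mapsto A(x)$ assumed in [8], which does not suffice to make minima l.s.c. [9]. In [8] the bounded approximating costs are required to be inf-compact, and this forces each $A(x)$ to be compact. Lemma 2.3 (c) does not need that restriction.

## 3. POLICY ITERATION WITH TRUNCATED COSTS

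A *schedule* is a sequence $1<M_0\le M_1\le\cdots$ with $M_n\to\infty$. For non-compact $A(x)$ the infimum defining $T_M$ need not be attained, so we allow a tolerance $\varepsilon_n:=(\alpha/2)^{n+1}$.

**Definition 3.1.** A *run* is a sequence $\{f_n\}$ in $\mathbb F$, with $f_0$ arbitrary, such that the functions $w_n:=V_{M_n}(f_n,\cdot)$ satisfy
$$c_{M_n}(x,f_{n+1})+\alpha Qw_n(x,f_{n+1})\le\min\{w_n(x),\ T_{M_n}w_n(x)+\varepsilon_n\} \tag{3.1}$$
for all $n$ and $x$. The run is *exact* if the left side of (3.1) always equals $T_{M_n}w_n(x)$.

Since $T_{M_n}w_n\le w_n$, any choice of measurable minimizers produces an exact run. The initial policy is not required to have a finite cost $V(f_0,\cdot)$.

**Remark 3.2.** Under (S), runs exist from every $f_0$. Given $f_n$, consider the inf-compact functions
$$G_i:=c_{M_n}+c/i+\alpha Qw_n,\qquad i=1,2,\dots$$
By Remark 2.2 (a) they have minimizers $f^i\in\mathbb F$, and their minima are measurable and decrease to $T_{M_n}w_n$. At each $x$ take the first $i$ for which the minimum is at most $T_{M_n}w_n(x)+\varepsilon_n$. Let $f_{n+1}(x):=f^i(x)$ if this makes the left side of (3.1) at most $w_n(x)$, and let $f_{n+1}(x):=f_n(x)$ otherwise. If the sets $A(x)$ are compact, exact runs exist as well.

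Under (W) alone there is the usual measurability obstacle to PI [15]. In that case, as in [8], our results apply whenever the steps can be carried out.

**Theorem 3.3.** For every model, every schedule, every run and all $0\le\nu\le n$,
$$U_{M_n}(x)\le w_n(x)\le V^*(x)+M_n\Big[s(M_\nu,x)+\frac{4\alpha^{n-\nu}}{1-\alpha}\Big]\qquad\forall x\in X. \tag{3.2}$$

*Proof.* The first inequality is Lemma 2.3 (a). For the second, we rescale the iterates so that they are dominated by value iteration at the *fixed* level $M_\nu$. Put $m:=M_\nu/2$ and, for $j\ge\nu$,
$$\lambda_j:=\frac m{M_j-m},\qquad h_j:=(1-\lambda_j)U_m+\lambda_jw_j.$$
Then $1=\lambda_\nu\ge\lambda_{\nu+1}\ge\cdots>0$, and $(1-\lambda_j)m+\lambda_jM_j=2m$.

Fix $j\ge\nu$ and write $F(M):=V_M(f_{j+1},\cdot)$. By (3.1), the monotone contraction $u\mapsto c_{M_j}(\cdot,f_{j+1})+\alpha Qu(\cdot,f_{j+1})$ does not increase $w_j$. Its iterates from $w_j$ therefore decrease to its fixed point $F(M_j)$, and so
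$$F(M_j)\le T_{M_j}w_j+\varepsilon_j. \tag{3.3}$$
Next, $F$ is concave, $m<M_j\le M_{j+1}$, and $F(M_{j+1})=w_{j+1}$. Comparing the slopes of two chords that start at $m$, we obtain
$$\lambda_{j+1}\,[w_{j+1}-F(m)]\le\lambda_j\,[F(M_j)-F(m)].$$
Since $F(m)\ge U_m$ and $\lambda_j\ge\lambda_{j+1}$, this gives
$$\lambda_{j+1}w_{j+1}\le\lambda_jF(M_j)-(\lambda_j-\lambda_{j+1})U_m.$$
Add $(1-\lambda_{j+1})U_m$ to both sides. Using (3.3), the equation $U_m=T_mU_m$, and then (2.1), we get
$$h_{j+1}\le(1-\lambda_j)T_mU_m+\lambda_jT_{M_j}w_j+\varepsilon_j\le T_{2m}h_j+\varepsilon_j. \tag{3.4}$$

Let $\delta_j:=\sup_x\,[h_j(x)-U_{2m}(x)]^+$. By (3.4), $\delta_{j+1}\le\alpha\delta_j+\varepsilon_j$. Also $\delta_\nu\le2m/(1-\alpha)$, because $h_\nu=w_\nu$. As $2m>1$, it follows that
$$\delta_n\le\frac{2m\,\alpha^{n-\nu}}{1-\alpha}+\alpha^n\sum_{j=\nu}^{n-1}2^{-j-1}\le\frac{4m\,\alpha^{n-\nu}}{1-\alpha}.$$
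Finally, $\lambda_n(w_n-U_m)=h_n-U_m\le U_{2m}-U_m+\delta_n$. Dividing by $\lambda_n$ yields
$$w_n\le U_m+(M_n-m)\Big[s(M_\nu,\cdot)+\frac{4\alpha^{n-\nu}}{1-\alpha}\Big],$$
which implies (3.2). $\square$

**Example 3.4.** (*A linear regulator.*) Let $X=A=A(x)=\mathbb R$ and $x_{t+1}=\gamma x_t+a_t+\xi_t$, with independent standard normal $\xi_t$. Let $c(x,a)=a^2$ and $\alpha\gamma^2>1$. Condition (S) holds, and $V^*=0$.

Put $P:=\gamma^2-1/\alpha$ and $f_0(x):=-Px/\gamma$. A direct computation gives
$$V(f_0,x)=Px^2+\alpha P/(1-\alpha),$$
and $f_0(x)$ is the unique minimizer in $TV(f_0,\cdot)(x)$. Ordinary PI therefore never leaves $f_0$. With truncation, on the other hand, $s\equiv0$, and (3.2) with $\nu=0$ gives $0\le w_n\le4\alpha^nM_n/(1-\alpha)$ for every run.

**Comments.** 1. For a constant level, (3.4) is the classical domination of PI by value iteration [10]. Concavity of the dynamic programming operator in its argument underlies Whittle's bridging condition [14] and its extension in [15]. The additional ingredient here is concavity in the level and the argument *jointly*.

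2. The obstruction in Example 3.4 is the familiar multiplicity of solutions of the Riccati equation; compare [2].

## 4. THE CONVERGENCE CRITERION

**Theorem 4.1.** Let $\{M_n\}$ be any schedule.

(a) Suppose that (G) holds. Then $w_n(x)\to V^*(x)$ for every model, every run and every $x$. More precisely, there are constants $C$ and $n_0$, depending only on $\alpha$ and the schedule, such that
$$|w_n(x)-V^*(x)|\le C\,\big[V^*(x)-U_{M_n/C}(x)+1/M_n\big]\qquad\forall n\ge n_0. \tag{4.1}$$

(b) Suppose that (G) fails. Then there is a model with denumerable $X$ and at most two actions in each state, and a state $x^*$, such that $V^*(x^*)\le1$ and $\limsup_nw_n(x^*)=\infty$ for every exact run.

Condition (G) does not involve $\alpha$. Before the proof we translate it into growth rates. Here and below,
$$\varphi_n:=\log M_n,\qquad\kappa(n):=\lceil\varphi_n\rceil\ge1.$$

**Remark 4.2.** (a) *If $\varphi_{n+1}^2-\varphi_n^2\le D$ for all $n$, then* (G) *holds.* Indeed,
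$$\varphi_{n+\kappa(n)}-\varphi_n\le D\kappa(n)/(2\varphi_n)\le D(1+1/\varphi_0)/2.$$

(b) *Condition* (G) *implies $\log M_n=O(\sqrt n)$.* Let $K$ be the supremum in (G), and define $n_1:=0$ and $n_{i+1}:=n_i+\kappa(n_i)$. Then $\varphi_n\le\varphi_{n_i}+\log K$ for $n_i\le n\le n_{i+1}$. Hence
$$\varphi_{n_{i+1}}^2-\varphi_{n_i}^2\le(2\log K+\log^2K)(n_{i+1}-n_i),$$
and summation gives the claim.

(c) *If $\{L(n)\}$ is a nondecreasing sequence of nonnegative integers and $M_{n+L(n)}\le KM_n$ for all $n$, then $M_{n+pL(n)}\le K^pM_n$ for $p=1,2,\dots$* This follows by induction on $p$, since $L(n+pL(n))\ge L(n)$.

The counterexamples are built from finite pieces. For integers $\nu\ge0$ and $L\ge1$, the *ladder* $(\nu,L)$ has states $y_0,\dots,y_L$ and $z_1,\dots,z_L$. It also uses a cost-free absorbing state $\Delta$. Put $\theta_t:=1-2^{-t-1}$.

- In $y_t$, $t<L$, there are two actions. *Waiting* leads to $y_{t+1}$. *Gambling* leads to $z_{t+1}$ with probability $\theta_t$, and to $\Delta$ otherwise.
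- From $z_t$, $t<L$, the system moves to $z_{t+1}$.
- From $y_L$ and $z_L$ it moves to $\Delta$, at costs $M_\nu$ and $M_{\nu+L}$, respectively. All other costs are zero.

**Lemma 4.3.** Take disjoint ladders $(\nu_i,L_i)$ and numbers $q_i\ge0$ with $\sum q_i\le1$. Add a cost-free state $x^*$ with a single action, which leads to the state $y_0$ of the $i$th ladder with probability $q_i$, and to $\Delta$ with the remaining probability. Then
$$V^*(x^*)\le\alpha\sum_iq_i\alpha^{L_i}M_{\nu_i}. \tag{4.2}$$
If this sum is finite, Assumption 2.1 holds, and every exact run satisfies
$$w_n(x^*)\ge\frac\alpha2\,M_n\sum_{i:\ \nu_i+L_i\ge n}q_i\alpha^{L_i}\qquad\forall n\ge1. \tag{4.3}$$

*Proof.* The right side of (4.2) is the cost of always waiting. All other states have finite cost, and the remaining parts of Assumption 2.1 are trivial in the discrete topology.

Fix a ladder $(\nu,L)$ and let $n\le\nu+L$, so that the truncated cost of $z_L$ is $M_n$. In the state $y_t$, the improvement step that produces $f_{n+1}$ compares
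$$\alpha^{L-t}\theta_tM_n\quad\text{(gamble)}\qquad\text{with}\qquad\alpha w_n(y_{t+1})\quad\text{(wait)}.$$

If $n\le\nu$, the truncated cost of $y_L$ is also $M_n$. Whatever $f_n$ is, we then have $w_n(y_{t+1})\ge\alpha^{L-t-1}\theta_{t+1}M_n$. Since $\theta_{t+1}>\theta_t$, gambling is strictly better. Thus $f_1,\dots,f_{\nu+1}$ gamble in all of $y_0,\dots,y_{L-1}$.

If $\nu<n<\nu+L$ and $f_n$ gambles in $y_{t+1}$, then $w_n(y_{t+1})=\alpha^{L-t-1}\theta_{t+1}M_n$, so $f_{n+1}$ gambles in $y_t$. By induction, $f_{\nu+j}$ gambles in $y_0,\dots,y_{L-j}$ for $1\le j\le L$.

Hence $f_n$ gambles in $y_0$ for $1\le n\le\nu+L$, and for these $n$ we have $w_n(y_0)=\alpha^LM_n/2$. Summing over the ladders gives (4.3). $\square$

*Proof of Theorem 4.1.* (a) Let $K$ be the supremum in (G), fix an integer $p$ with $\alpha^p\le e^{-2}$, and put $K':=K^{p+1}$. For $n\ge n_0:=p\kappa(0)$, let $\nu$ be the largest integer with $\nu+p\kappa(\nu)\le n$. Then $n<\nu+1+p\kappa(\nu+1)$, and Remark 4.2 (c) gives
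$$M_n\le K^pM_{\nu+1}\le K'M_\nu.$$
Moreover, $\alpha^{n-\nu}\le M_\nu^{-2}\le(K'/M_n)^2$. By (3.2) and Lemma 2.3 (d),
$$-[V^*-U_{M_n}]\le w_n-V^*\le2K'\,[V^*-U_{M_n/(2K')}]+\frac{4K'^2}{(1-\alpha)M_n}.$$
This is (4.1) with $C:=4K'^2/(1-\alpha)$. Convergence follows from Lemma 2.3 (c).

(b) Put $L(n):=\lfloor\varphi_n/\ell\rfloor$, so that $\alpha^{L(n)}M_n\ge1$. For an integer $p>\ell$ we have $pL(n)\ge\kappa(n)$ for all large $n$. If $M_{n+L(n)}/M_n$ were bounded, Remark 4.2 (c) would therefore give (G).

Hence, for $i=1,2,\dots$, we can choose $\nu_i$ such that, with $L_i:=L(\nu_i)$ and $n_i:=\nu_i+L_i$,
$$M_{n_i}\ge4^iM_{\nu_i}.$$
Necessarily $L_i\ge1$ and $n_i\to\infty$. Apply Lemma 4.3 with
$$q_i:=\frac{2^{-i}}{\alpha^{L_i}M_{\nu_i}}\le2^{-i}.$$
Then (4.2) gives $V^*(x^*)\le\alpha$, while (4.3) gives $w_{n_i}(x^*)\ge\alpha2^{i-1}$. $\square$

**Comments.** 1. By (4.1), under (G) the error is controlled by the truncation error at a comparable level, up to a term of order $1/M_n$.

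2. The ladders use the well-known fact that, along a line of states, PI may pass information backwards by only one state per iteration. A cost of size $M$ still matters at distance $(\log M)/\ell$. The news that the level has become high enough to rule out gambling can therefore take that many iterations to arrive. Condition (G) says that the level grows by at most a bounded factor in the meantime.

## 5. FASTER SCHEDULES

Theorem 4.1 (b) exhibits bad behavior only along a subsequence. We now determine when the whole sequence can go wrong. *In Theorem 5.1 and its proof we suppose that*
$$r_n:=\log(M_{n+1}/M_n)\quad\text{is nonincreasing.} \tag{5.1}$$
Since $M_n\to\infty$, every $r_n$ is positive. Define
$$I:=\sum_{n=0}^\infty r_n\,M_n^{-r_n/\ell}.$$

**Theorem 5.1.** Let the schedule satisfy (5.1).

(a) If $I=\infty$, then $\liminf_nw_n(x)=V^*(x)$ for every model, every run and every $x$.

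(b) If $I<\infty$, there is a model with denumerable $X$ and at most two actions in each state, and a state $x^*$, such that $V^*(x^*)<\infty$ and $w_n(x^*)\to\infty$ for every exact run.

*Proof.* Put $b_n:=r_n\varphi_n/\ell$, so that $I=\sum r_ne^{-b_n}$. We have $r_n=\varphi_{n+1}-\varphi_n$ and $\varphi_{n+1}/\varphi_n\le1+r_0/\varphi_0$. Comparison with $\int y^{-3/2}dy$ therefore gives
$$\sum_nr_n\varphi_n^{-3/2}<\infty. \tag{5.2}$$
Let $N:=\{n\mid b_n\le2\log\varphi_n\}$. For $n\in N$ we have $r_n\le2\ell(\log\varphi_n)/\varphi_n$. Thus, if $N$ is infinite,
$$r_n\,(1+3\ell^{-1}\log\varphi_n)\to0\qquad\text{as }n\to\infty\text{ in }N. \tag{5.3}$$

(a) Outside $N$ we have $e^{-b_n}<\varphi_n^{-2}$. By (5.2) and the hypothesis,
$$\sum_{\nu\in N}r_\nu e^{-b_\nu}=\infty. \tag{5.4}$$
For large $\nu\in N$ put $k:=\lceil(\varphi_\nu+3\log\varphi_\nu)/\ell\rceil$ and $n:=\nu+k$. By (5.1) and (5.3),
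$$M_n\le M_\nu e^{kr_\nu}\le2M_\nu e^{b_\nu},\qquad\alpha^kM_n\le2e^{b_\nu}\varphi_\nu^{-3}\le2/\varphi_\nu.$$
Hence (3.2) gives
$$w_n(x)\le V^*(x)+2e^{b_\nu}M_\nu\,s(M_\nu,x)+\frac8{(1-\alpha)\varphi_\nu}. \tag{5.5}$$

On the other hand, for $\nu\ge1$,
$$M_\nu-M_{\nu-1}=M_\nu(1-e^{-r_{\nu-1}})\ge e^{-r_0}r_\nu M_\nu.$$
Since $s(\cdot,x)$ is nonincreasing, Lemma 2.3 (d) yields
$$\sum_{\nu\ge1}r_\nu M_\nu\,s(M_\nu,x)\le e^{r_0}\int_1^\infty s(M,x)\,dM<\infty.$$
Comparing this with (5.4), we see that $e^{b_\nu}M_\nu s(M_\nu,x)$ tends to zero along a subsequence of $N$. By (5.5), $\liminf w_n(x)\le V^*(x)$. The reverse inequality holds because $w_n\ge U_{M_n}\uparrow V^*$.

(b) We use one ladder for each sufficiently large $n$, with parameters
$$k_n:=\lfloor(\varphi_n-3\log\varphi_n)/\ell\rfloor,\qquad L_n:=\min\{n,k_n\}\ge1,\qquad\nu_n:=n-L_n.$$
We first show that
$$\sum_nr_nM_{\nu_n}/M_n<\infty. \tag{5.6}$$
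By (5.1), $M_{\nu_n}/M_n\le e^{-k_nr_n}+M_0/M_n$. The series $\sum r_n/M_n$ converges by (5.2). For large $n\in N$, (5.3) gives $e^{-k_nr_n}\le2e^{-b_n}$, and these terms are summable against $r_n$ because $I<\infty$. For large $n\notin N$,
$$k_nr_n\ge\tfrac34b_n>\tfrac32\log\varphi_n,$$
and (5.2) applies again. This proves (5.6).

Choose a nondecreasing sequence $\eta_n\to\infty$, with $0<\eta_n\le\varphi_n$, that grows so slowly that $\sum\eta_nr_nM_{\nu_n}/M_n<\infty$. Put
$$q_n:=\frac{\eta_nr_n}{\alpha^{L_n}M_n}.$$
Since $\alpha^{L_n}M_n\ge\varphi_n^3$, we have $q_n\le r_n\varphi_n^{-2}$. By (5.2), we may discard finitely many ladders and assume that $\sum q_n\le1$.

Now apply Lemma 4.3. The sum in (4.2) is $\sum\eta_nr_nM_{\nu_n}/M_n$, which is finite. Moreover, $\nu_i+L_i=i$ and $r_i/M_i\ge1/M_i-1/M_{i+1}$. Thus, for large $n$, (4.3) gives
$$w_n(x^*)\ge\frac\alpha2M_n\sum_{i\ge n}\frac{\eta_ir_i}{M_i}\ge\frac\alpha2\,\eta_nM_n\sum_{i\ge n}\Big(\frac1{M_i}-\frac1{M_{i+1}}\Big)=\frac\alpha2\,\eta_n\to\infty.\qquad\square$$

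**Example 5.2.** Consider the following schedules, all of which satisfy (5.1). Here $\beta,\rho>0$.

| Schedule | Behavior of $w_n$ |
|---|---|
| $M_n=(n+2)^\beta$, or $\log M_n=\beta(n+1)^\sigma$ with $0<\sigma\le\frac12$ | always converges to $V^*$ |
| $(\log M_n)^2=\rho\,(n+2)\log(n+2)$ with $\rho\le\ell$ | the lower limit is always $V^*$; the upper limit can be infinite |
| the same with $\rho>\ell$, or $\log M_n=\beta(n+1)^\sigma$ with $\frac12<\sigma\le1$ | can tend to infinity |

The first row follows from Remark 4.2 (a). All the other schedules violate (G), by Remark 4.2 (b). For $\sigma>1/2$, the number $b_n$ is of order $n^{2\sigma-1}$, so $I<\infty$. For the family with parameter $\rho$,
$$2r_n\varphi_n=\varphi_{n+1}^2-\varphi_n^2-r_n^2=\rho(\log n+1)+o(1).$$
The $n$th term of $I$ is then of order $(\log n)^{1/2}\,n^{-1/2-\rho/(2\ell)}$. Hence $I=\infty$ exactly when $\rho\le\ell$.

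**Comments.** Without a regularity condition such as (5.1), the size of $M_n$ alone does not decide the lower limit. Suppose that each level $M$ is kept for at least $2(\log M)/\ell$ iterations. Then (3.2), with $M_\nu=M_n$, shows that $w_n\to V^*$ along the ends of these blocks, however large the jumps between them are. Theorem 4.1 applies to such schedules too, and so the full sequence can fail to converge if (G) is violated.

## 6. ASYMPTOTIC OPTIMALITY

Let
$$\Phi(x,a):=c(x,a)+\alpha QV^*(x,a)-V^*(x)\ge0$$
be the discrepancy function. Following [8, Definition 7.1] and Schäl [12], we call $\{f_n\}$ *pointwise asymptotically optimal* if $\Phi(x,f_n(x))\to0$ for every $x$.

**Theorem 6.1.** (a) Suppose that (G) holds. For every model, every run and every $x$, the sequence $\{f_n(x)\}$ is relatively compact in $A(x)$, and each of its limit points $a$ satisfies $\Phi(x,a)=0$.

In particular, if $A(x)$ is finite, then $\Phi(x,f_n(x))=0$ for all large $n$. If $\Phi(x,\cdot)$ is continuous for every $x$, then every run is pointwise asymptotically optimal.

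(b) Suppose that (5.1) holds and $I<\infty$. Then there is a model with denumerable $X$ and at most two actions in each state, and a state $x^\circ$, such that every exact run satisfies $\Phi(x^\circ,f_n(x^\circ))=1$ for all large $n$.

*Proof.* (a) Write $a_n:=f_{n+1}(x)$. By (3.1) and Theorem 4.1 (a),
$$c_{M_n}(x,a_n)+\alpha Qw_n(x,a_n)\le w_n(x)\to V^*(x).$$
For large $n$ we have $w_n(x)<\min\{M_n,V^*(x)+1\}$. Hence $c(x,a_n)=c_{M_n}(x,a_n)\le V^*(x)+1$, and inf-compactness gives the first assertion.

Let $a$ be a limit point of $\{a_n\}$, and fix $k$ and $M$. By (2.2), $w_n\ge U_{M_n}\ge g_{k,M}$ for large $n$. The function $c(x,\cdot)+\alpha Qg_{k,M}(x,\cdot)$ is l.s.c. by Remark 2.2 (b), so
$$c(x,a)+\alpha Qg_{k,M}(x,a)\le V^*(x).$$
Letting $M\to\infty$ and then $k\to\infty$, we obtain $\Phi(x,a)\le0$. The remaining assertions follow by compactness.

(b) Add to the model of Theorem 5.1 (b) a state $x^\circ$ with two actions. The first leads to $x^*$ at no cost. The second leads to $\Delta$ at cost $\alpha V^*(x^*)+1$. Then $V^*(x^\circ)=\alpha V^*(x^*)$, and the second action has discrepancy $1$. Since $w_n(x^*)\to\infty$, every exact run eventually selects the second action forever. $\square$

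**Comments.** Our results concern the truncated costs $w_n$ and the actions $f_n(x)$. They do not assert that the untruncated costs $V(f_n,\cdot)$ converge to $V^*$, and this can fail for any schedule. In Lemma 4.3, take $q_i=3^{-i}$ for $i\ge1$ and ladders of length one, but assign the costs $2^i$ and $4^i$ to $y_1$ and $z_1$. Then $V^*(x^*)<\infty$. At any level $M$, gambling is strictly better in every ladder with $2^i\ge M$, and a policy that gambles in all these ladders has infinite cost at $x^*$. This defect belongs to truncation itself, since the optimal policies of the truncated problems share it.

## REFERENCES

[1] D. P. Bertsekas: Value and policy iterations in optimal control and adaptive dynamic programming. IEEE Trans. Neural Netw. Learn. Syst. *28* (2017), 500–509.

[2] D. P. Bertsekas: Stable optimal control and semicontractive dynamic programming. SIAM J. Control Optim. *56* (2018), 231–252.

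[3] D. P. Bertsekas and S. E. Shreve: Stochastic Optimal Control: The Discrete Time Case. Academic Press, New York 1978.

[4] D. P. Bertsekas and H. Yu: Stochastic shortest path problems under weak conditions. Report LIDS-2909, MIT 2013.

[5] A. Federgruen and P. J. Schweitzer: Nonstationary Markov decision problems with converging parameters. J. Optim. Theory Appl. *34* (1981), 207–241.

[6] E. A. Feinberg and P. O. Kasyanov: MDPs with setwise continuous transition probabilities. Oper. Res. Lett. *49* (2021), 734–740.

[7] E. A. Feinberg, P. O. Kasyanov and N. V. Zadoianchuk: Average cost Markov decision processes with weakly continuous transition probabilities. Math. Oper. Res. *37* (2012), 591–607; arXiv:1202.4122.

[8] O. Hernández-Lerma and M. Muñoz de Ozak: Discrete-time Markov control processes with discounted unbounded costs: optimality criteria. Kybernetika *28* (1992), 191–212.

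[9] F. Luque-Vásquez and O. Hernández-Lerma: A counterexample on the semicontinuity of minima. Proc. Amer. Math. Soc. *123* (1995), 3175–3176.

[10] M. L. Puterman and S. L. Brumelle: On the convergence of policy iteration in stationary dynamic programming. Math. Oper. Res. *4* (1979), 60–69.

[11] U. Rieder: Measurable selection theorems for optimization problems. Manuscripta Math. *24* (1978), 115–131.

[12] M. Schäl: Estimation and control in discounted stochastic dynamic programming. Stochastics *20* (1987), 51–71.

[13] Ó. Vega-Amaya and F. Luque-Vásquez: A note on the policy iteration algorithm for discounted Markov decision processes for a class of semicontinuous models. arXiv:2307.07038 (2023).

[14] P. Whittle: A simple condition for regularity in negative programming. J. Appl. Probab. *16* (1979), 305–318.

[15] H. Yu and D. P. Bertsekas: A mixed value and policy iteration method for stochastic control with universally measurable policies. Math. Oper. Res. *40* (2015), 926–968.
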